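\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{hyperref}
\hypersetup{colorlinks=true,citecolor=blue,linkcolor=blue}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\TC}{\mathsf{TC}^0}
\DeclareMathOperator{\poly}{poly}
\DeclareMathOperator{\round}{round}
\DeclareMathOperator{\sgn}{sgn}

\title{Crystalline Equivariant Graph Neural Networks in Uniform $\mathsf{TC}^0$:\\
A Short Proof from Integer Arithmetic}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{titlepage}
\maketitle
\begin{abstract}
Equivariant graph neural networks (EGNNs) are a common model for periodic crystals. Cao, Song, Zhang and Zhao showed that an EGNN of constant depth, linear width and polynomial precision can be evaluated in uniform $\TC$. Their proof rests on imported circuits for floating-point operations, trigonometric functions, matrix products and MLPs. We give a short proof that imports only integer arithmetic and the closure properties of $\TC$. It has two ingredients. First, shortening the long gaps between exponents reduces a correctly rounded floating-point sum to a single integer sum, which covers every arithmetic operation in the network. Second, Newton's multiple-angle series gives the Fourier features from one polynomial with rational coefficients. This needs no approximation of $\pi$, and a geometric series bounds the relative error. The proof allows the full exponent range, gives $\mathsf{DLOGTIME}$ uniformity, and applies to all polynomial widths.
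\end{abstract}
\thispagestyle{empty}
\end{titlepage}

{\hypersetup{linkcolor=black}\tableofcontents}
\newpage

\section{Introduction}\label{sec:intro}

A crystal is described by a lattice together with the types and positions of the atoms in one cell. Equivariant graph neural networks (EGNNs)~\cite{shw21} have been adapted to such data by passing messages that depend on the Gram matrix of the lattice and on Fourier features of relative positions~\cite{jhl23}. Cao, Song, Zhang and Zhao~\cite[Theorem~5.1]{cszz25} bounded the power of these models. On $n$ atoms, an EGNN with $O(1)$ depth, $O(n)$ width and $\poly(n)$ bits of precision can be evaluated in uniform $\TC$.

Since the depth is constant, the work lies in the scalar operations, and there are two obstacles. A $p$-bit floating-point number may have an exponent near $\pm 2^p$, so an exact sum can be exponentially long, and cancellation can make its smallest term decisive. Also, the Fourier features are needed to small \emph{relative} error, even near their zeros. The proof in~\cite{cszz25} delegates these matters to Chiang~\cite{chi25} and Chen et al.~\cite{cll24}. This leads to our question:
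\begin{quote}
\emph{How short is the route from integer arithmetic to the $\TC$ bound for crystalline EGNNs?}
\end{quote}
We show that two small circuits suffice, and we prove both correct in full.

{\bf Contributions.} The proof has three parts.
\begin{itemize}
\item {\bf One circuit for all arithmetic} (Lemma~\ref{lem:sum}). We cap the gaps between exponents, form one integer sum, shift it back and round. The summands are not partitioned into blocks, and ties in rounding need no separate analysis.
\item {\bf One polynomial for all Fourier features} (Lemmas~\ref{lem:newton} and~\ref{lem:fourier}). We expand $\sin(\pi y)$ in a series with rational coefficients in which each term is at most a third of the previous one in size. Argument reduction is exact, and $\pi$ is never computed.
\item {\bf The circuit bound} (Theorem~\ref{thm:main}). A constant number of parallel applications of these circuits and of the activations evaluates the network. This gives the theorem of~\cite{cszz25}, with polynomial width in place of linear width.
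\end{itemize}

{\bf Roadmap.} Section~\ref{sec:related} compares the proof with earlier ones, and Section~\ref{sec:prelim} fixes the model. Section~\ref{sec:circuit} builds the two circuits, Section~\ref{sec:main} derives the theorem, and Section~\ref{sec:conclusion} concludes.

\section{Related Work}\label{sec:related}

{\bf Circuit Complexity of Graph Neural Networks.}
Grohe~\cite{gro23} relates graph neural networks to threshold circuits, and Li et al.~\cite{lls25} give a $\TC$ bound in a floating-point model. The only earlier proof we know for crystalline EGNNs is that of~\cite{cszz25}. It takes binary floating-point operations, iterated products and iterated sums from~\cite[Lemmas~10 and~11]{chi25}. It takes trigonometric functions, matrix products and MLPs from~\cite{cll24}. It then proves lemmas for the Fourier features, the messages and the layers. We use none of these statements. The two proofs share their foundation, the integer arithmetic of Hesse, Allender and Barrington~\cite{hab02}, and their last step, which is a routine composition.

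{\bf Floating-Point Summation.}
The closest predecessor of Lemma~\ref{lem:sum} is~\cite[Lemma~11]{chi25}, which already places correctly rounded summation in $\TC$. That circuit groups the summands into blocks by a transitive closure, sums each block, and selects the two largest block sums. It then distinguishes three cases, according to whether the largest is zero, a rounding tie, or neither. Our circuit replaces these steps by one sum and one shift. Both arguments use the fact that the terms above a long gap either cancel or dominate, which is familiar from work on sparse polynomials~\cite{cks99}. The idea of replacing large weights by small ones while keeping the signs of all short integer combinations is that of Frank and Tardos~\cite{ft87}. For powers of two, the replacement is explicit.

{\bf Elementary Functions in Threshold Circuits.}
Truncated power series are the standard way to approximate elementary functions in $\TC$~\cite{rt92,mt99,hab02,jer23}. The trigonometric lemma of~\cite{cll24} handles angles in radians by reduction modulo $\pi/2$ and Taylor expansion, and~\cite{cszz25} applies it to a floating-point value of $\pi jx$. This needs extra care near zeros: for $j=2$ and $x=1/2$ the feature is $0$, but the sine of the rounded angle is not. An EGNN only needs rational multiples of $\pi$, so we use Newton's expansion of $\sin(a\arcsin z)$ instead; see~\cite[\S15.4]{dlmf} for its hypergeometric form. The expansion is classical, and we claim only its use to shorten this proof.

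\section{Preliminary}\label{sec:prelim}

Section~\ref{sec:egnn} recalls the network. Section~\ref{sec:tc} states the standard facts that we import, and Section~\ref{sec:fp} describes evaluation in finite precision.

\subsection{Equivariant Graph Neural Network Architecture}\label{sec:egnn}

A crystal with $n$ atoms is a triple $(A,F,L)$. It consists of atom features $A\in\R^{d_0\times n}$, fractional coordinates $F=[f_1,\dots,f_n]\in[0,1)^{3\times n}$ and a lattice matrix $L\in\R^{3\times3}$.

\begin{definition}[Fourier features, Definition 3.7 of~\cite{cszz25}]\label{def:fourier}
Let $g_j(x):=\sin(\pi jx)$ for even $j$ and $g_j(x):=\cos(\pi jx)$ for odd $j$. For $x\in\R^3$, let $\psi_k(x)$ be the $3\times k$ matrix with $(i,j)$ entry $g_j(x_i)$.
\end{definition}

\begin{definition}[EGNN, Definitions 3.8--3.10 of~\cite{cszz25}]\label{def:egnn}
A $q$-layer EGNN starts from $[h_1,\dots,h_n]:=\phi_{\mathrm{in}}(A)\in\R^{d\times n}$. It performs $q$ rounds of the simultaneous update
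\begin{align}\label{eq:layer}
h_i\;\gets\;h_i+\phi_{\mathrm{upd}}\Big(h_i,\ \sum_{j=1}^n\phi_{\mathrm{msg}}\big(h_i,h_j,L^\top L,\psi_k(f_i-f_j)\big)\Big)
\end{align}
and outputs $[h_1,\dots,h_n]$.
\end{definition}

The maps $\phi_{\mathrm{in}},\phi_{\mathrm{msg}},\phi_{\mathrm{upd}}$ are MLPs, that is, compositions of layers $x\mapsto\sigma(Wx+b)$ with an entrywise activation $\sigma$. Their weights may change from round to round. No activation is specified in~\cite{cszz25}, and the MLP layer of~\cite{cll24} is affine. We allow the identity, ReLU (a sign test), and any other activation whose floating-point implementation is in uniform $\TC$.

\subsection{Uniform Threshold Circuits}\label{sec:tc}

A function is in $\TC$ if it is computed by a $\mathsf{DLOGTIME}$-uniform family of polynomial-size, constant-depth circuits with $\mathsf{NOT}$ gates and unbounded fan-in $\mathsf{AND}$, $\mathsf{OR}$ and $\mathsf{MAJORITY}$ gates. Such a family is also logspace-uniform. Integers are written in binary unless we say otherwise. The precision $p$ is always given in unary.

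\begin{fact}[Integer arithmetic and closure,~\cite{bis90,hab02}; see Section 2 of~\cite{jer12}]\label{fac:int}
The class $\TC$ is closed under composition and under applying a function to all entries of a list. It contains indexing and sorting of lists. It also contains comparison, subtraction, division with remainder, iterated addition and iterated multiplication of integers.
\end{fact}

\subsection{Floating-Point Numbers}\label{sec:fp}

\begin{definition}[Floating-point numbers,~\cite{chi25}]\label{def:fp}
The set $\F_p$ consists of the numbers $s2^e$, where $s$ and $e$ are integers with $|s|\in\{0\}\cup[2^{p-1},2^p)$ and $-2^p\le e<2^p$. Such a number is stored as $(s,e)$, and zero as $(0,0)$. We write $\round_p(z)$ for the element of $\F_p$ nearest to $z$. Ties go to the even significand $s$, and toward zero if that does not decide.
\end{definition}

The \emph{rounding data} of $z\ne0$ are its sign, the position of its leading bit, its first $p+1$ bits, and whether any later bit is nonzero. They determine $\round_p(z)$, by at most one increment and a check of the exponent range. For integers $a,b,e$ with $b>0$, it follows that
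\begin{align}\label{eq:round}
(a,b,e)\mapsto\round_p(2^ea/b)\quad\text{is in }\TC.
\end{align}
Indeed, if $a\neq0$ and $b$ has $\lambda$ bits, divide $2^{\lambda+p}|a|$ by $b$. The quotient has at least $p+1$ bits. So the quotient and remainder give the rounding data, once $e-\lambda-p$ is added to the leading position.

\begin{definition}[$p$-bit evaluation]\label{def:eval}
In a $p$-bit evaluation of an EGNN, all inputs, weights and intermediate values lie in $\F_p$. Each product, difference or sum is replaced by $\round_p$ of its exact value, so a sum of many terms is rounded once. Each Fourier entry $g=g_j(x)$ is replaced by $\round_p(v)$ for some $v$ with $|v-g|\le2^{-2p-1}|g|$.
\end{definition}

This is the finite-precision model of~\cite{chi25,cszz25}. Our condition on the Fourier entries is slightly stricter: barring underflow, it implies the relative error $2^{-p}$ asked for in~\cite{cszz25}. Appendix~\ref{sec:app} checks this and compares the remaining conventions. As in~\cite{cszz25}, the main theorem is about carrying out this evaluation. It does not bound the distance to an evaluation in exact real arithmetic.

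\section{Circuit Complexity of Crystalline EGNN Operations}\label{sec:circuit}

Section~\ref{sec:sum} treats the arithmetic of the network, and Section~\ref{sec:fourier} treats its Fourier features.

\subsection{Circuit Complexity of Rounded Sums}\label{sec:sum}

The idea is that rounding cannot tell a long gap between exponents from a longer one.

\begin{lemma}[Rounded sums in $\TC$]\label{lem:sum}
Given integers $m_1,\dots,m_N$ and $e_1,\dots,e_N$, let $S:=\sum_i m_i2^{e_i}$. Then $\round_p(S)$ can be computed in $\TC$.
\end{lemma}

\begin{proof}
{\bf Part 1: The circuit.} Sort the terms so that $e_1\le\dots\le e_N$. Let $M:=\sum_i|m_i|$, and let $G\geq0$ be the least integer with $2^G>2^{p+2}M$. Compute
\begin{align*}
c_i:=\sum_{j<i}\min\{e_{j+1}-e_j,\,G\},\qquad T:=\sum_i m_i2^{c_i}.
\end{align*}
If $T=0$, output $0$. Otherwise take the largest $r$ with $2^{c_r}\le2|T|$, which exists since $c_1=0$, and output $\round_p(2^{e_r-c_r}T)$. As $0\le c_i\le NG$, the terms of $T$ have polynomially many bits. So this is a $\TC$ computation by Fact~\ref{fac:int} and~\eqref{eq:round}.

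{\bf Part 2: Signs are preserved.} For integers $\mu_i$ with $\sum_i|\mu_i|<2^G$, we claim that
\begin{align}\label{eq:sign}
\sgn\sum_i\mu_i2^{c_i}=\sgn\sum_i\mu_i2^{e_i}.
\end{align}
Start from the left sum and restore the shortened gaps one at a time. Say the next such gap currently runs from $a$ to $a+G$. The terms below it total less than $2^{a+G}$ in absolute value, and the terms above it sum to a multiple of $2^{a+G}$. So the upper sum either vanishes or determines the sign. Restoring the gap multiplies the upper sum by a factor greater than $1$, which keeps the sign of the total. At the end the exponents are $e_i-e_1$, and~\eqref{eq:sign} follows. In particular, $T=0$ implies $S=0$.

{\bf Part 3: Signs determine the rounding.} Let $T\ne0$ and $P:=\sum_{i\le r}m_i2^{c_i}$. Either $T=P$, or $T-P$ is a nonzero multiple of $2^{c_{r+1}}>2|T|$. In both cases $|T|\le|P|\le M2^{c_r}$. Set
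\begin{align*}
X:=2^{p+1-e_r}S,\qquad Y:=2^{p+1-c_r}T,\qquad\text{so that}\quad 2^p\le|Y|\le2^{p+1}M.
\end{align*}
For $\nu\in\{\lfloor Y\rfloor,\lceil Y\rceil\}$, take $\mu_r:=2^{p+1}m_r-\nu$ and $\mu_i:=2^{p+1}m_i$ for $i\ne r$. Then $\sum_i|\mu_i|\le2^{p+2}M<2^G$, so~\eqref{eq:sign} gives $\sgn(Y-\nu)=\sgn(X-\nu)$. Hence $X$ and $Y$ are equal or lie strictly between the same two consecutive integers. Since $|Y|\ge2^p$, they have the same rounding data. Multiplying both by $2^{e_r-p-1}$ shows the same for $S$ and $2^{e_r-c_r}T$.
\end{proof}

The lemma covers sums and differences in $\F_p$ directly. It also covers products, because $s2^e\cdot s'2^{e'}$ is the one-term sum $(ss')2^{e+e'}$.

\subsection{Circuit Complexity of Fourier Features}\label{sec:fourier}

We first approximate $\sin(\pi y)$ by a polynomial with rational coefficients.

\begin{lemma}[Truncation of Newton's series]\label{lem:newton}
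For $|y|\le1/2$ and an integer $t\ge1$, let
\begin{align*}
P_t(y):=3y\sum_{r=0}^{t}\prod_{i=1}^{r}\rho_i,\qquad\text{where}\quad\rho_i:=\frac{(2i-1)^2-36y^2}{8i(2i+1)}.
\end{align*}
Then $|P_t(y)-\sin(\pi y)|\le3^{-t}|\sin(\pi y)|$.
\end{lemma}

\begin{proof}
The function $w(z):=\sin(6y\arcsin z)$ is odd and analytic in $|z|<1$, and it satisfies $(1-z^2)w''-zw'+36y^2w=0$. Its Taylor coefficients therefore obey $w_1=6y$ and
\begin{align*}
(m+1)(m+2)\,w_{m+2}=(m^2-36y^2)\,w_m.
\end{align*}
Since $\arcsin(1/2)=\pi/6$, setting $z=1/2$ gives $\sin(\pi y)=3y\sum_{r\ge0}\prod_{i\le r}\rho_i$.

From $0\le36y^2\le9$ we get $|\rho_1|\le8/24$, and $0\le\rho_i\le1/4$ for $i\ge2$. So the $r$-th product is at most $3^{-r}$ in absolute value. The full sum of products is thus at least $1-\sum_{r\geq1}3^{-r}=1/2$, while the terms with $r>t$ contribute at most $3^{-t}/2$.
\end{proof}

To apply this, we cap one more gap: the one between the exponent of $x$ and zero.

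\begin{lemma}[Fourier features in $\TC$]\label{lem:fourier}
Given $x\in\F_p\cap[-1,1]$ and $j\ge1$ in unary, we can compute in $\TC$ a number $\round_p(v)$ such that $|v-g_j(x)|\le2^{-2p-1}|g_j(x)|$.
\end{lemma}

\begin{proof}
Write $x=s2^e$, where $e\le0$. Put $t:=2p+3$ and $\epsilon:=2^{-t}$.

{\bf Part 1: Capping the exponent.} Let $e':=\max\{e,-(t+p+j+1)\}$ and $x':=s2^{e'}$. Let $\Delta:=e-e'$ for even $j$ and $\Delta:=0$ for odd $j$. Then $2^\Delta g_j(x')$ approximates $g_j(x)$ with relative error at most $\epsilon$. This is trivial if $e'=e$. Otherwise both angles $\pi jx$ and $\pi jx'$ have absolute value at most $\epsilon$, because $\pi j\le2^{j+1}$. For such angles $\theta$, both $\cos\theta$ and $(\sin\theta)/\theta$ lie in $[1-\epsilon/2,1]$. The quotient $2^\Delta g_j(x')/g_j(x)$ is a ratio of two such numbers, so it lies in $[1-\epsilon,1+\epsilon]$.

{\bf Part 2: Exact evaluation.} We have $g_j(x')=\sin(\pi\xi)$, where $\xi:=jx'$ for even $j$ and $\xi:=jx'+1/2$ for odd $j$. The fraction $\xi$ has $O(p+j)$ bits. Compute $m:=\lfloor\xi+1/2\rfloor$ and $y:=\xi-m$, so that $|y|\le1/2$ and $g_j(x')=(-1)^m\sin(\pi y)$. Set
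\begin{align*}
v:=(-1)^m\,2^\Delta P_t(y).
\end{align*}
By Part 1 and Lemma~\ref{lem:newton}, the relative error of $v$ is at most $(1+\epsilon)^2-1\le3\epsilon<2^{-2p-1}$. Write $\rho_i=\alpha_i/\beta_i$ with integers $\alpha_i$ and $\beta_i>0$. Then
\begin{align*}
P_t(y)=3y\cdot\frac{\sum_{r=0}^t\alpha_1\cdots\alpha_r\,\beta_{r+1}\cdots\beta_t}{\beta_1\cdots\beta_t}.
\end{align*}
Fact~\ref{fac:int} computes this fraction exactly, and~\eqref{eq:round} then gives $\round_p(v)$.
\end{proof}

\section{Main Results}\label{sec:main}

We now assemble the network. Theorem~5.1 of~\cite{cszz25} is the case of the following in which $d$, $k$ and the MLP widths are $O(n)$.

\begin{theorem}[EGNNs in uniform $\TC$]\label{thm:main}
Fix constants $q$ and $\ell$. Consider $q$-layer EGNNs on $n$ atoms whose MLPs have at most $\ell$ layers, and suppose that $p$, $d$, $k$ and all MLP widths are at most $\poly(n)$. Then a $\mathsf{DLOGTIME}$-uniform family of threshold circuits of constant depth and size $\poly(n)$, given $(A,F,L)$ and the weights, carries out a $p$-bit evaluation of the network.
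\end{theorem}

\begin{proof}
A \emph{stage} applies Lemma~\ref{lem:sum}, Lemma~\ref{lem:fourier} or an activation to $\poly(n)$ lists of earlier values in parallel. In the stages below, these lists are read from arrays by their indices. Each stage is therefore a $\TC$ function by Fact~\ref{fac:int}, and its output is $\poly(n)$ elements of $\F_p$.

The matrix $L^\top L$ takes two stages: products, then sums. The matrices $\psi_k(f_i-f_j)$ take two more: the differences, which lie in $[-1,1]$ after rounding, then Lemma~\ref{lem:fourier}. An MLP layer takes four stages: products, row sums, bias and activation. So $\phi_{\mathrm{in}}$ takes at most $4\ell$ stages. The update~\eqref{eq:layer} consists of two MLPs and two sums, so it takes at most $8\ell+2$ stages for all atoms together.

The network is thus a composition of at most $4+4\ell+q(8\ell+2)=O(1)$ stages, and it is in $\TC$ by Fact~\ref{fac:int}.
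\end{proof}

Because the weights are inputs, one uniform family serves every choice of weights. For fixed activations, the stage count bounds its depth by $O(q\ell)$.

\section{Conclusion}\label{sec:conclusion}

The uniform $\TC$ bound for crystalline EGNNs follows from integer arithmetic and two observations. Capping the gaps between exponents preserves the signs that determine a rounded sum. Newton's series gives $\sin(\pi y)$ to small relative error by rational operations alone. Neither observation depends on the architecture, so both can be reused for other constant-depth networks built from the same operations.

\newpage
\appendix
\begin{center}\textbf{\LARGE Appendix}\end{center}

{\bf Roadmap.} Section~\ref{sec:app} checks Definition~\ref{def:eval} against the numerical conventions of~\cite{cszz25}.

\section{Missing Proofs in Section~\ref{sec:prelim}}\label{sec:app}

\begin{fact}[Accuracy of the Fourier entries]\label{fac:acc}
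Let $u:=2^{-p}$, and let $\omega$ be the least positive element of $\F_p$. Suppose that $g=0$ or $\omega\le|g|\le1$, and that $|v-g|\le u^2|g|/2$. Then $|\round_p(v)-g|\le u|g|$.
\end{fact}

\begin{proof}
If $g=0$, then $v=0$. If $|v|<\omega\le|g|$, then $\round_p(v)=\pm\omega$ lies between $v$ and $g$. Otherwise we use the classical sharp rounding bound (see~\cite{jr18}). Write $|v|=2^az$ with $a$ an integer and $1\le z<2$. Then
\begin{align*}
|\round_p(v)-v|\le2^a\min\{u,z-1\}\le\frac{u}{1+u}|v|.
\end{align*}
The total relative error is at most $\frac{u^2}{2}+(1+\frac{u^2}{2})\frac{u}{1+u}$, which is at most $u$ because $u\le1/2$.
\end{proof}

When $0<|g|<\omega$, no element of $\F_p$ need have relative error $2^{-p}$. Every implementation must therefore make this exception.

\begin{remark}[Binary addition]
In~\cite{chi25,cszz25}, binary addition is given by a formula intended to implement correct rounding. Read literally, for $e_1\ge e_2$ it returns
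\begin{align*}
\round_p(s_12^{e_1}+s_22^{e_2}+\delta2^{e_1-3}),
\end{align*}
where $\delta=0$ if $2^{e_1-e_2}$ divides $4s_2$, and $\delta=1$ otherwise. Counting the trailing zeros of $s_2$ gives $\delta$. This is again an instance of Lemma~\ref{lem:sum}, so Theorem~\ref{thm:main} holds under either reading.
\end{remark}

\begin{remark}[Overflow]
Codes for $\pm\infty$ are reserved in~\cite{cszz25}, but no arithmetic is specified for them. Suppose that overflow returns $\pm\infty$ under the usual IEEE rules. The result of rounding still depends only on the rounding data, so Lemma~\ref{lem:sum} is unaffected. A sum or product with an infinite or undefined operand is decided by a constant-depth test of the signs and types of its operands. Theorem~\ref{thm:main} thus holds under this convention too.
\end{remark}

\end{document}
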